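\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}

\title{The Kernels Whose Reed--Muller Codes Achieve the Capacity of Symmetric Binary-Input Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each row of an invertible binary $\ell\times\ell$ matrix $G$ is given a score, and a code is formed from the rows of $G^{\otimes n}$ with the highest total scores. This rule ignores the channel, and for Ar\i kan's matrix it gives the Reed--Muller codes. For fixed $G$, fixed scores and limiting rates in $(0,1)$, necessary and sufficient conditions are found for these codes to achieve the capacity of all symmetric binary-input discrete memoryless channels under MAP decoding. There is one condition for the bit error probability and one for the block error probability. Both are finite conditions on $G$ and the scores, and neither asks for a transitive group. Every $G$ other than a permutation matrix has scores that satisfy the first. Under the second, the exponent of the block error probability is determined. The limiting equivocation is computed for every $G$ and all non-constant scores.
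\end{abstract}

\section{Introduction}

Polar codes \cite{Ari09} and Reed--Muller codes are both spanned by rows of $G_2^{\otimes n}$, where
\begin{align*}
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\end{align*}
A polar code keeps the rows that are most reliable on the given channel. A Reed--Muller code keeps the heaviest rows, whatever the channel. Both rules achieve the capacity of symmetric binary-input discrete memoryless channels (B-DMCs). For the second rule this was proved on the erasure channel by Kudekar et al.\ \cite{KKM17}. On general symmetric channels it was proved by Reeves and Pfister \cite{RP24} for bit errors and by Abbe and Sandon \cite{AS23} for block errors. See \cite{AS23b,PR25,Yet26} for further proofs.

Korada and \c Sa\c so\u glu \cite{KS08} showed that the success of the first rule is not special to $G_2$: they identified all the $\ell\times\ell$ matrices $G$ for which $G^{\otimes n}$ polarizes. The second rule has appeared to be much more special, since the proofs in \cite{KKM17,RP24,AS23} rest on the affine symmetry of Reed--Muller codes. Tensor products of Reed--Muller codes are treated in \cite{ASS26}. Natarajan and Krishnan \cite{NK23} studied two families with $\ell\geq3$, the Berman codes and their duals. They proved that these achieve the capacity of the erasure channel under bit decoding, and noted that the lack of double transitivity blocks the argument of \cite{RP24}. For a general $G$ the codes need not even be transitive.

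In this paper we settle the question for all $G$, and for every rule that ranks the rows of $G^{\otimes n}$ by an additive score. At limiting rates in $(0,1)$ and under MAP decoding there are two possibilities. Either the bit error probability vanishes at all rates below capacity on every symmetric B-DMC, or it vanishes at no rate on any noisy one. A system of $2^\ell$ inequalities decides which case occurs. A further condition, on the cases of equality, is necessary and sufficient for the block error probability to vanish as well.

\section{Preliminaries}

Let $W:\{0,1\}\to\mathcal Y$ be a symmetric B-DMC of capacity $I(W)$. We assume throughout that $0<I(W)<1$. Symmetry means that there is an involution $y\mapsto y\oplus1$ of $\mathcal Y$ with $W(y\oplus1\mid1)=W(y\mid0)$. Putting $y\oplus0=y$, we can write the output for an input vector $X$ as $Y=\omega\oplus X$, where the noise $\omega$ is independent of $X$ and i.i.d.\ with law $W(\cdot\mid0)$. Note that $W$ is a degraded version of the erasure channel with erasure probability
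\[
p_0=\sum_y\min\{W(y\mid0),W(y\mid1)\}>0.
\]
Entropies are in bits, $h$ is the binary entropy function, and $\Phi$ is the standard normal distribution function.

Fix an invertible $\ell\times\ell$ matrix $G$ over GF(2) with rows $g_1,\dots,g_\ell$. Fix also real \emph{scores} $a_1,\dots,a_\ell$, not all equal. We study the codes
\begin{align*}
C(r)=\operatorname{span}\{g_{i_1}\otimes\dots\otimes g_{i_n}: a_{i_1}+\dots+a_{i_n}\geq r\}
\end{align*}
of length $N=\ell^n$. When $a_i$ is the logarithm of the weight of $g_i$, this is the rule of keeping the heaviest rows. Shifting the scores or scaling them by a positive number does not change the family of codes, so we assume
\[
\sum_i a_i=0,\qquad \sum_i a_i^2=\ell,
\]
and we put $A=\max_i a_i-\min_i a_i$. By the central limit theorem, the rate of $C(r_n)$ tends to $R=\Phi(s)\in(0,1)$ if and only if
\begin{align}\label{eqn:rate}
r_n=-(s+o(1))\sqrt n .
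\end{align}

Let $V(x)=\operatorname{span}\{g_i:a_i\geq x\}$. The code $C(r)$ is the sum of the spaces $V(x_1)\otimes\dots\otimes V(x_n)$ with $\sum_t x_t\geq r$, so it depends on $(G,a)$ only through the spaces $V(x)$. Its positions are the strings $z=(z_1,\dots,z_n)$ with \emph{digits} $z_t\in[\ell]=\{1,\dots,\ell\}$. For any linear code $C$ and any set $B$ of positions, $C[B]$ denotes the subcode supported in $B$.

We will also use \emph{mixed products}. In these, each of the $n$ factors is an invertible matrix of size at most $\ell$ with its own scores in $[\min_i a_i,\max_i a_i]$. The code $C(r)$ is defined in the same way, and $N\leq\ell^n$ again denotes its length.

\begin{observation}\label{obs:mask}
In any mixed product, let $\mathcal P_k$ be the GF(2)-span of those functions of the position that depend on at most $k$ digits. If $\phi\in\mathcal P_k$ and $x\in C(r+kA)$, then the componentwise product $\phi x$ lies in $C(r)$.
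\end{observation}

Indeed, multiplication by a function of $k$ digits is a linear map that acts on $k$ of the factors. It sends a row to a sum of rows that differ from it in those factors only.

Let $X$ be uniform on $C(r)$ and let $Y$ be the channel output. We write $P_B$ for the block MAP error probability, and $P_b$ for the MAP error probability of $X_z$ averaged over $z$. Let $Y_{\sim z}$ denote $Y$ without position $z$, and define
\begin{align*}
m_z(y)=\E[(-1)^{X_z}\mid Y_{\sim z}=y_{\sim z}],\qquad M_z(r)=\E[m_z(Y)^2].
\end{align*}

\begin{observation}\label{obs:symmetry}
By symmetry, $m_z(\omega\oplus x)=(-1)^{x_z}m_z(\omega)$ for all $x\in C(r)$. Consequently $\E[m_z(\omega)]=\E[m_z(\omega)^2]=M_z(r)$.
\end{observation}

Passing to a subcode is equivalent to telling the receiver which of its cosets contains $X$. Hence $M_z(r)$ is non-decreasing in $r$, and $H(X\mid Y)$ is non-increasing. The sign of $m_z$ decodes $X_z$ with error probability at most $1-M_z(r)$. Since $1-m^2\leq h(\frac{1-m}2)\leq\sqrt{1-m^2}$, we also have
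\begin{align}\label{eqn:HM}
1-M_z(r)\leq H(X_z\mid Y_{\sim z})\leq\sqrt{1-M_z(r)}.
\end{align}
Finally, for every set $B$ of positions,
\begin{align}\label{eqn:lower}
H(X\mid Y)\geq H(X\mid Y,X_{B^c})\geq\dim C(r)[B]-I(W)|B|.
\end{align}

\section{Balance}

For $S\subseteq[\ell]$, define the \emph{scores of $S$} to be the $|S|$ numbers of which exactly $\dim V(x)[S]$ are at least $x$, for every $x$. Let $\mu_1(S)$ be their sum and $\mu_2(S)$ the sum of their squares. We call the pair $(G,a)$
\begin{itemize}
\item \emph{balanced} if $\mu_1(S)\leq0$ for all $S$;
\item \emph{evenly balanced} if it is balanced and $\mu_2(S)=|S|$ whenever $\mu_1(S)=0$;
\item \emph{strictly balanced} if $\mu_1(S)<0$ for all $S$ other than $\emptyset$ and $[\ell]$.
\end{itemize}
Each property implies the one before it. Balance is a semistability condition, of the kind used for filtrations in \cite{FW94} and for a single code in \cite{Ran16}. To measure its failure, consider the polytope
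\begin{align*}
P=\Big\{b\in\mathbb R^\ell:\ \sum_{j=1}^\ell b_j=0,\ \ \sum_{j\in S}b_j\geq\mu_1(S)\text{ for all }S\Big\}.
\end{align*}
Following Fujishige \cite{Fuj80}, let $b^*$ be the point of $P$ of least Euclidean norm, and put $\rho=\|b^*\|/\sqrt\ell$. Then $\rho=0$ if and only if $(G,a)$ is balanced. We will see that $\rho\leq1$. For $c\in(0,1)$ and a standard normal variable $\xi$, define
\begin{align*}
F(c)=\E\Big[\Big(\Phi\Big(\frac{\Phi^{-1}(R)+\rho\xi}{\sqrt{1-\rho^2}}\Big)-c\Big)^+\Big]
\end{align*}
if $\rho<1$, and $F(c)=R(1-c)$ if $\rho=1$.

\begin{theorem}\label{thm:bit}
Let $W$ be a symmetric B-DMC with $0<I(W)<1$, and let the rate of $C(r_n)$ tend to $R\in(0,1)$. Then
\begin{align*}
\lim_{n\to\infty}\frac1N H(X\mid Y)=F(I(W)).
\end{align*}
Moreover,
\begin{itemize}
\item[i.] If $(G,a)$ is balanced and $R<I(W)$, then $P_b\to0$.
\item[ii.] If $(G,a)$ is not balanced, then $\liminf P_b>0$.
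\end{itemize}
\end{theorem}

To state the result for block errors, let $d_i$ be the minimum distance of $V(a_i)$, and let
\begin{align*}
\beta=\min\Big\{\sum_i\lambda_i\log_\ell d_i:\ \lambda\text{ a probability vector with }\sum_i\lambda_ia_i\geq0\Big\}.
\end{align*}

\begin{theorem}\label{thm:block}
\leavevmode
\begin{itemize}
\item[i.] Suppose that $(G,a)$ is evenly balanced. Then $\beta>0$. For every symmetric B-DMC $W$ and every sequence $C(r_n)$ of limiting rate $R$ with $0<R<I(W)<1$,
\[
P_B=2^{-N^{\beta+o(1)}}.
\]
\item[ii.] If $(G,a)$ is not evenly balanced, then $\liminf P_B>0$ for some binary symmetric channel $W$ and some limiting rate $R\in(0,I(W))$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:bit} follows from Lemmas \ref{lem:dimension} and \ref{lem:count} below, and Theorem \ref{thm:block} is proved in Section \ref{sec:block}. We first show how widely the conditions hold. Scores in the following examples are given before normalization.

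\begin{corollary}\label{cor:exist}
A matrix $G$ has scores for which $P_b\to0$ at all limiting rates in $(0,I(W))$ if and only if $G$ is not a permutation matrix. The scores can be chosen independently of $W$. In particular, every polarizing matrix has such scores.
\end{corollary}
\begin{proof}
For a permutation matrix the numbers $\mu_1(\{j\})$ are the $a_i$, and one of them is positive. Any other invertible $G$ has a column $j$ with at least two 1s. Choose $i'$ with $(G^{-1})_{ji'}=1$, and then $i\neq i'$ with $G_{ij}=1$. Give score $1$ to row $i$, score $-1$ to row $i'$, and score $0$ to the other rows. If $1$ is a score of $S$, then $S$ contains the support of $g_i$, and hence $j$. The $j$th unit vector is not in $V(0)$, so $-1$ is a score of $S$ as well. Thus $\mu_1(S)\leq0$ for all $S$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $V$ be an $[\ell,k,d]$ code with $0<k<\ell$. Give score $1$ to $k$ rows of $G$ that span $V$, and score $0$ to the others. The codes $C(r)$ achieve capacity on all symmetric B-DMCs under block MAP decoding if and only if $\dim V[S]\leq k|S|/\ell$ for all $S$. In that case $\beta=(k/\ell)\log_\ell d$.
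\end{corollary}
\begin{proof}
Here $\mu_1(S)$ is a positive multiple of $\dim V[S]-k|S|/\ell$. If it vanishes, the two scores occur in $S$ in the same proportions as in $[\ell]$, so $\mu_2(S)=|S|$. The constraint in the definition of $\beta$ says that $\lambda$ gives mass at least $k/\ell$ to the rows in $V$.
\end{proof}

\begin{remark}
Every transitive code $V$ satisfies the condition of Corollary \ref{cor:two}. To see this, average the bound $\dim V[S]\leq|S\cap J|$ over the images $J$ of one information set. Repetition and even-weight codes give the Reed--Muller, dual Berman and Berman families. BCH codes of length $\ell=2^m-1$ and designed distance about $\ell/m^2$ give values of $\beta$ arbitrarily close to $1$, whereas Reed--Muller codes have $\beta=1/2$.
\end{remark}

\begin{remark}
The matrix with rows $100$, $110$, $111$ shows all three behaviors. With scores $(0,0,1)$ it is evenly balanced. With scores $(-1,0,1)$ it is balanced but not evenly, as $S=\{3\}$ shows. With scores $(0,\log2,\log3)$ the same $S$ violates balance, since $\log2>\frac13\log6$. So for this polarizing matrix, keeping the heaviest rows fails at every limiting rate in $(0,1)$.
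\end{remark}

We now relate $P$ to the subcodes of $C(r)$. The score of a nonzero vector $v$ is the largest $x$ with $v\in V(x)$. Fix an ordering of $[\ell]$. Among the vectors whose last nonzero entry in this ordering is at $j$, let $v_j$ be one of largest score, and call that score $b_j$. For every initial segment $S$ of the ordering,
\[
\dim V(x)[S]=\#\{j\in S:b_j\geq x\}.
\]
Thus the $b_j$ with $j\in S$ are the scores of $S$, the vector $b$ is a rearrangement of $a$, and $V(x)=\operatorname{span}\{v_j:b_j\geq x\}$.

The function $S\mapsto\dim V(x)[S]$ is supermodular, and by integration over $x$ so is $\mu_1$. Edmonds' greedy theorem \cite{Edm70} therefore gives two facts. First, $P$ is the convex hull of the vectors $b$ obtained from all orderings, which implies $\rho\leq1$. Second, an ordering along which $c_j$ is non-increasing gives a minimizer of $\langle c,\cdot\rangle$ on $P$.

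\begin{lemma}\label{lem:basis}
In a mixed product, choose an ordering of the columns of the $t$th factor for each $t$ and each prefix $(z_1,\dots,z_{t-1})$. For a position $z$, put $v_z=v_{z_1}\otimes\dots\otimes v_{z_n}$ and $b(z)=b_{z_1}+\dots+b_{z_n}$, where each term is taken from the ordering chosen for its prefix. Then the vectors $v_z$ with $b(z)\geq r$ form a basis of $C(r)$, and for every $B$,
\begin{align}\label{eqn:basis}
\dim C(r)[B]\leq\#\{z\in B:b(z)\geq r\}.
\end{align}
\end{lemma}
\begin{proof}
If $C'$ denotes the codes of the last $n-1$ factors, then $C(r)=\bigoplus_j v_j\otimes C'(r-b_j)$. The first claim follows by induction. Order the positions lexicographically, using the chosen orderings. The last nonzero entry of $v_z$ is at $z$. Hence every nonzero codeword is nonzero at some $z$ with $b(z)\geq r$, which gives \eqref{eqn:basis}.
\end{proof}

\begin{lemma}\label{lem:dimension}
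For the codes $C(r_n)$ of Theorem \ref{thm:bit} and any $c\in(0,1)$,
\begin{align*}
\lim_{n\to\infty}\frac1N\max_B\big(\dim C(r_n)[B]-c|B|\big)=F(c).
\end{align*}
\end{lemma}
\begin{proof}
The point $b^*$ lies in the face of $P$ on which $\langle b^*,\cdot\rangle$ is least. Each vertex of this face is the unique minimizer on $P$ of linear functionals arbitrarily close to $b^*$. It therefore comes from an ordering along which $b^*$ is non-increasing. So there is a random ordering of this kind with $\E[b]=b^*$.

Use an independent copy of this ordering for each digit, regardless of the prefix. Put
\[
p(z)=\Pr[b(z)\geq r_n],\qquad u(z)=\frac1{\sqrt n}\sum_t b^*_{z_t}.
\]
By \eqref{eqn:basis}, $\dim C(r_n)[B]\leq\sum_{z\in B}p(z)$. Equality holds if $B$ is an upper level set of $u$, since then $v_z$ is supported in $B$ for every $z\in B$.

Suppose $\rho<1$. As $b$ is always a rearrangement of $a$, the average of $\operatorname{Var}(b_j)$ over $j$ is $1-\rho^2$. For all but $o(N)$ positions the digit frequencies are $1/\ell+o(1)$. For these positions the Berry--Esseen theorem gives, uniformly,
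\[
p(z)=\Psi(u(z))+o(1),\qquad \Psi(u)=\Phi\Big(\frac{s+u}{\sqrt{1-\rho^2}}\Big).
\]
The set $\{z:\Psi(u(z))\geq c\}$ is an upper level set of $u$. The maximum is therefore $\sum_z(\Psi(u(z))-c)^++o(N)$. For a uniformly random $z$, the variable $u(z)$ converges in law to $\rho\xi$, and the claim follows.

If $\rho=1$, then $b=b^*$ with probability one, and $p(z)$ is the indicator of $\sqrt n\,u(z)\geq r_n$. The maximum is then $(1-c)\dim C(r_n)$.
\end{proof}

\section{Convergence}

We next show that, as $r$ grows, each position passes quickly from almost unknown to almost certain. Reeves and Pfister \cite{RP24} and Abbe and Sandon \cite{AS23,AS23b} prove statements of this kind for Reed--Muller codes by decoding a code of slightly higher rate on many affine subspaces. Hypercontractivity is brought into that argument in \cite{PR25}. Here the subspaces are replaced by the supports of random functions in $\mathcal P_k$, so that no automorphisms are needed. In this section the constants depend only on $W$, $\ell$ and $A$, and $n$ is large.

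\begin{lemma}\label{lem:sharp}
There is a $\tau=O(\log^2n)$ such that for every mixed product, every position $z$ and every $r$,
\begin{align*}
M_z(r)\geq1/n\quad\Longrightarrow\quad1-M_z(r+\tau)\leq2^{-n^2}.
\end{align*}
\end{lemma}

We use two standard facts about functions of i.i.d.\ variables on a finite set \cite[Chapters 8 and 10]{OD14}. Every such function has an orthogonal decomposition $f=\sum_Uf_U$ for which $\E[f\mid\omega_T]=\sum_{U\subseteq T}f_U$. Also, there is a $p\in(1,2)$, depending only on the law of one variable, such that
\begin{align}\label{eqn:hyper}
\sum_U4^{-|U|}\|f_U\|_2^2\leq\|f\|_p^2.
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
Let $\psi$ be uniform on $\mathcal P_k$. Its values at any $2^k$ or fewer positions are independent and uniform. Otherwise there would be a nonempty set $U$, with $|U|\leq2^k$, over which every function in $\mathcal P_k$ sums to zero. Take a digit that is not constant on $U$, and fix it to the least frequent of the values it takes there. This leaves a nonempty set of at most half the size. After at most $k$ such steps one position is left. The indicator of the imposed constraints lies in $\mathcal P_k$ and sums to $1$ over $U$, a contradiction.

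Put $\phi=1+\psi(z)+\psi$, so that $\phi\in\mathcal P_k$ and $\phi(z)=1$. For every $U$ not containing $z$,
\begin{align}\label{eqn:kappa}
\kappa(U):=\Pr[\phi=1\text{ on }U]\leq2^{-\min\{|U|,\,2^k-1\}}.
\end{align}

Let $m=m_z$ be the estimator for $C(r)$, and write $M=M_z(r)>0$ and $M'=M_z(r+kA)$. We build an estimator for $C(r+kA)$. Given an output $y$, keep its entries where $\phi=1$, and replace the others by fresh samples from $W(\cdot\mid0)$. Call the result $y^\phi$. Let $\tilde m(y)$ be the average of $m(y^\phi)$ over $\phi$ and the fresh samples. It does not depend on $y_z$.

If $y=\omega\oplus x$ with $x\in C(r+kA)$, then $y^\phi=\omega^\phi\oplus\phi x$. By Observations \ref{obs:mask} and \ref{obs:symmetry},
\begin{align*}
(-1)^{x_z}\tilde m(y)=\E[m(\omega^\phi)\mid\omega]=\sum_U\kappa(U)m_U(\omega).
\end{align*}
This variable has mean $M$ and variance $v=\sum_{U\neq\emptyset}\kappa(U)^2\|m_U\|_2^2$, where only sets with $z\notin U$ contribute. The Cauchy--Schwarz inequality gives $M^2\leq M'(M^2+v)$, that is,
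\begin{align}\label{eqn:odds}
\frac{1-M'}{M'}\leq\frac v{M^2}.
\end{align}

First take $k=1$. Then $v\leq M(1-M)/4$, so each increase of $r$ by $A$ divides $(1-M)/M$ by at least $4$. Put $\gamma=2/p-1\in(0,1)$. Starting from $M\geq1/n$, we reach $e:=1-M\leq8^{-2/\gamma}$ after $O(\log n)$ such steps.

Now take $k=\lceil\log_2(n^2+1)\rceil$. The function $f=1-m(\omega)$ is nonnegative and has $\E f=\E f^2=e$. By H\"older's inequality $\E f^p\leq e$. From \eqref{eqn:hyper} and \eqref{eqn:kappa} we get
\[
v\leq e^{1+\gamma}+4^{-n^2}e.
\]
As long as $e\geq2^{-n^2}$, inequality \eqref{eqn:odds} and $M\geq1/2$ yield
\[
1-M'\leq8e^{1+\gamma}\leq e^{1+\gamma/2}.
\]
Hence $O(\log n)$ steps, each of size $kA$, bring $e$ down to $2^{-n^2}$.
\end{proof}

Define the set of \emph{undecided} positions by
\begin{align*}
B(r)=\{z:1-M_z(r)>2^{-n^2}\}.
\end{align*}
This set is not random, and it shrinks as $r$ grows.

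\begin{lemma}\label{lem:count}
In any mixed product, let $X$ be uniform on $C(r)$ and let $K$ be the complement of $B(r)$. Then $H(X_K\mid Y)\leq N2^{-n^2/2}$, and for every set $E$ of positions,
\begin{align}\label{eqn:info}
I(X;Y_E\mid Y_{E^c},X_K)\geq\big(I(W)-\tfrac2n\big)\,|E\cap B(r+\tau)|.
\end{align}
In particular,
\begin{align}\label{eqn:count}
0\leq H(X\mid Y,X_K)\leq\dim C(r)[B(r)]-\big(I(W)-\tfrac2n\big)\,|B(r+\tau)|.
\end{align}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eqn:HM}. Upgrading the channel at a position $z$ to an erasure channel shows that $H(X_K\mid Y)\geq p_0H(X_K\mid Y_{\sim z})$. Thus $H(X_K\mid Y_{\sim z})\leq1/n$ for all $z$. Put
\[
J_z=H(Y_z\mid Y_{\sim z},X_K)-H(Y_z\mid X_z)\geq0.
\]
By the chain rule, the left side of \eqref{eqn:info} is at least $\sum_{z\in E}J_z$.

If $z\in B(r+\tau)$, then $M_z(r)<1/n$ by Lemma \ref{lem:sharp}. So $X_z$ is uniform, and $I(X_z;Y_{\sim z})\leq1/n$ by \eqref{eqn:HM}. Therefore
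\[
J_z=I(W)-I(Y_z;Y_{\sim z},X_K)\geq I(W)-2/n.
\]
This proves \eqref{eqn:info}. To get \eqref{eqn:count}, let $E$ be the set of all positions and use $H(X\mid X_K)=\dim C(r)[B(r)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bit}]
The sets $B(r_n-i\tau)$ are nested. So there is an $r=r_n-i\tau$, with $1\leq i\leq\lceil n^{1/4}\rceil$, for which $|B(r)|-|B(r+\tau)|\leq Nn^{-1/4}$. Since $r_n-r=o(\sqrt n)$, the code $C(r_n)$ has codimension $o(N)$ in $C(r)$. Its equivocation is at most that of $C(r)$, so by Lemma \ref{lem:count} it satisfies
\begin{align}\label{eqn:upper}
H(X\mid Y)\leq\dim C(r_n)[B(r)]-I(W)|B(r)|+o(N).
\end{align}
Together with \eqref{eqn:lower} and Lemma \ref{lem:dimension}, this gives the limit.

If $(G,a)$ is balanced, then $F(R)=0$. Lemma \ref{lem:dimension} then gives $\dim C(r_n)[B]\leq R|B|+o(N)$ for all $B$. When $R<I(W)$, inequality \eqref{eqn:upper} forces $|B(r)|=o(N)$. As $B(r_n)\subseteq B(r)$, we get $P_b\to0$.

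If $(G,a)$ is not balanced, then $\rho>0$, and hence $F(I(W))>0$. Fano's inequality gives $H(X\mid Y)\leq Nh(P_b)$, so $P_b$ stays bounded away from zero.
\end{proof}

\section{Block Errors}\label{sec:block}

The argument above leaves $o(N)$ undecided positions. In a transitive code all positions are alike, so none would be left. In general, positions with unusual digit frequencies need a separate treatment. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:empty}
Fix a list of strictly balanced matrices, each with normalized scores, whose sizes add up to $\ell$. Let $r_n$ satisfy \eqref{eqn:rate} with $R=\Phi(s)<I(W)$. Then for large $n$, the set $B(r_n)$ is empty in every mixed product of $n$ matrices from the list.
\end{lemma}

To find the exponent we use a consequence of the threshold inequality of Tillich and Z\'emor.

\begin{theorem}[\cite{TZ00}]\label{thm:TZ}
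For $0<p<p'<1/2$ there is a $c>0$ with the following property. If a binary linear code of minimum distance $d$ has $P_B\leq1/4$ on $\mathrm{BSC}(p')$, then it has $P_B\leq e^{-cd}$ on $\mathrm{BSC}(p)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $(G,a)$ be evenly balanced. We first show that $P_B\to0$. Take a maximal chain $\emptyset=S_0\subset\dots\subset S_q=[\ell]$ of sets with $\mu_1=0$, and put $T_\alpha=S_\alpha\setminus S_{\alpha-1}$. Choose an ordering in which all the $S_\alpha$ are initial segments. Consider the matrix whose rows are the restrictions to $T_\alpha$ of the vectors $v_j$, $j\in T_\alpha$, with scores $b_j$.

In this matrix the scores of $S\subseteq T_\alpha$ are those of $S_{\alpha-1}\cup S$ with those of $S_{\alpha-1}$ removed. Its own scores therefore have sum $0$, and their squares have sum $\mu_2(S_\alpha)-\mu_2(S_{\alpha-1})=|T_\alpha|$. Since the chain is maximal, the matrix is strictly balanced.

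Use this ordering for all digits, and expand a codeword in the basis $v_z$. The positions split into cells $T_{\alpha_1}\times\dots\times T_{\alpha_n}$. Each $v_z$ is supported on the cell of $z$ and on cells whose indices are lexicographically smaller. Decode the cells from last to first, subtracting the contributions already decoded. What remains on each cell is a codeword of $C(r_n)$ for a mixed product of the matrices just described. By Lemma \ref{lem:empty} and the union bound, $P_B\leq N2^{-n^2}\to0$.

Next we compute the minimum distance $d$ of $C(r_n)$. Write a nonzero codeword as $\sum_ig_i\otimes c_i$, and choose $i$ of least score with $c_i\neq0$. Each position in the support of $c_i$ carries a nonzero vector of $V(a_i)$, of weight at least $d_i$. By induction,
\[
d\geq\min\{d_{i_1}\cdots d_{i_n}:a_{i_1}+\dots+a_{i_n}\geq r_n\}.
\]
Kronecker products of minimum-weight words give equality. Since $r_n/n\to0$ and some score is positive, $d=N^{\beta+o(1)}$. If $\beta$ were zero, some unit vector would have a nonnegative score. Its support $\{j\}$ would then have $\mu_1=\mu_2=0$, contrary to even balance.

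Choose $p<p'<1/2$ with $1-h(p)=I(W)$ and $1-h(p')>R$. We have shown that $P_B\to0$ on $\mathrm{BSC}(p')$. By Theorem \ref{thm:TZ} and Fano's inequality, $H(X\mid Y)\leq2^{-N^{\beta-o(1)}}$ on $\mathrm{BSC}(p)$.

The same bound holds on $W$, by a comparison used in \cite{Sas11}. Since $W$ is equivalent to a mixture of BSCs, Mrs.\ Gerber's lemma \cite{WZ73} shows that it conveys at least as much information as $\mathrm{BSC}(p)$ under every input distribution. As $I(X;Y)=I(X;Y_{\sim z})+I(X_z;Y_z\mid Y_{\sim z})$, the channel uses can be replaced one at a time. Finally,
\[
\tfrac12p_0^{\,d}\leq P_B\leq H(X\mid Y),
\]
where the lower bound comes from erasing the support of a minimum-weight word. This proves part i.

In part ii, the unbalanced case follows from Theorem \ref{thm:bit}. In the remaining case there is a nonempty $S$ with $\mu_1(S)=0$ and $\sigma^2:=\mu_2(S)/|S|\neq1$. Take $s>0$ if $\sigma<1$, and $s<0$ if $\sigma>1$. Then $R':=\Phi(s/\sigma)$ exceeds $R=\Phi(s)$, where $R'=1$ if $\sigma=0$. Use an ordering that begins with $S$. The vectors $v_z$ with $z\in S^n$ are supported in $S^n$, so
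\[
\dim C(r_n)[S^n]\geq(R'-o(1))|S|^n.
\]
Let $W$ be a BSC with $R<I(W)<R'$. The second inequality in \eqref{eqn:lower} shows that $H(X_z\mid Y)\geq R'-I(W)-o(1)$ for some $z\in S^n$. Hence $\liminf P_B>0$.
\end{proof}

\section{Discussion}

Theorem \ref{thm:bit} can be read as a polarization theorem. Let $(G,a)$ be balanced, and sort the rows of $G^{\otimes n}$ by increasing score. The entropies of the bit channels in this order add up to $N(1-I(W))$. The theorem with $R=I(W)$ shows that the last $NI(W)$ of them add up to $o(N)$. So the sorted transformation polarizes every symmetric B-DMC, and apart from $o(N)$ exceptions the good indices are the last ones.

The codes can be encoded in $O(N\log N)$ operations, and their construction uses only the rate. The error bounds, however, are for MAP decoding. Successive cancellation in the order of the scores does not inherit the recursion of \cite{Ari09}, and we give no efficient decoder. It would be interesting to know whether some evenly balanced pair has one.

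\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:empty}]
It suffices to treat an arbitrary sequence of mixed products. The letter $c$ denotes positive constants, which may change from line to line. Put
\[
L(r)=\ln\frac N{|B(r)|},
\]
which is at most $n\ln\ell$ unless $B(r)$ is empty. We start at $r_n-n^{0.49}$ and increase $r$ in steps of size $\tau$. We will show that $B(r)$ is empty after $O(n^{0.44})$ steps, and hence before $r$ reaches $r_n$.

Group the digits according to the matrix they use. Let the nonempty groups have sizes $n_\alpha$, and call a group \emph{large} if $n_\alpha\geq n^{2/3}$. For a position $z$, let $D_\alpha(z)$ be the vector of symbol counts in group $\alpha$, minus $n_\alpha$ times the uniform distribution. Put $\Delta(z)=\sum_\alpha\|D_\alpha(z)\|$.

\medskip\noindent\emph{1. A small undecided set disappears.}
Suppose that $L=L(r)$ is finite and that
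\begin{align}\label{eqn:small}
L\geq n^{2/3},\qquad\text{or}\qquad\text{all groups are large and }L\geq n^{2/5}.
\end{align}
The set $B(r)$ is invariant under permutations of the digits within each group, so it contains the whole type class of each of its elements. Use the standard lower bound on the size of a type class, and bound relative entropy by $\chi^2$-divergence. For every $z\in B(r)$ this gives
\[
L\leq\ell\ln(n+1)+\ell\sum_\alpha\frac{\|D_\alpha(z)\|^2}{n_\alpha}.
\]
The last sum is always at most $\Delta(z)$. If all groups are large, it is also at most $\Delta(z)^2n^{-2/3}$. In both cases of \eqref{eqn:small} we obtain
\begin{align}\label{eqn:far}
\Delta(z)^2\geq cn^{2/3}L\qquad\text{for all }z\in B(r).
\end{align}
In particular $\Delta(z)/\sqrt n\to\infty$, uniformly on $B(r)$.

We now choose the orderings in Lemma \ref{lem:basis} so that such positions get low scores. The choice steers against the current deviation, as in Blackwell's approachability argument \cite{Bla56}. By strict balance, there is an $\epsilon>0$ such that the polytope $P$ of each matrix in the list contains all vectors of sum zero and norm at most $\epsilon$. Let $\Gamma(D)=\sqrt{\|D\|^2+n}$.

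Consider a prefix whose next digit belongs to group $\alpha$. Let $D$ be the centered count vector of the digits of that group within the prefix. Choose a random ordering with
\[
\E[b]=-\epsilon\nabla\Gamma(D),
\]
independently for all prefixes. This is possible because $\nabla\Gamma(D)$ has sum zero and norm less than $1$. The Hessian of $\Gamma$ has norm at most $n^{-1/2}$. So appending the symbol $j$ increases $\Gamma(D)$ by at most $(\nabla\Gamma(D))_j+1/(2\sqrt n)$. Summing along $z$, and using $\Gamma(0)=\sqrt n$, we find that for every position
\[
\E[b(z)]\leq-\epsilon\Delta(z)+O(\sqrt n).
\]
For fixed $z$ the $n$ terms of $b(z)$ are bounded and independent. Since $|r|=O(\sqrt n)$, Hoeffding's inequality and \eqref{eqn:far} give
\[
\Pr[b(z)\geq r]\leq\exp(-cLn^{-1/3})\qquad\text{for all }z\in B(r).
\]
It follows from \eqref{eqn:basis} and \eqref{eqn:count} that
\[
L(r+\tau)\geq L+cLn^{-1/3}-O(1).
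\]
As $Ln^{-1/3}\to\infty$, each step multiplies $L$ by at least $1+cn^{-1/3}$. So once \eqref{eqn:small} holds, $B(r)$ is empty after $O(n^{1/3}\log n)$ further steps.

\medskip\noindent\emph{2. The case in which all groups are large.}
Choose the orderings independently for the $n$ digits, regardless of the prefix, from one law with $\E[b]=0$ for each group. Every $b$ is a rearrangement of normalized scores, so $b(z)$ has mean $0$ and variance $n+O(\Delta(z))$. Hence $\Pr[b(z)\geq r]=R+o(1)$, uniformly over the positions with $\Delta(z)\leq n^{3/4}$. By Hoeffding's inequality there are at most $Ne^{-c\sqrt n}$ other positions.

As long as $L(r)<n^{2/5}$, inequality \eqref{eqn:basis} therefore gives $\dim C(r)[B(r)]\leq(R+o(1))|B(r)|$. By \eqref{eqn:count},
\[
L(r+\tau)\geq L(r)+\ln\frac{I(W)}R-o(1).
\]
So \eqref{eqn:small} holds after $O(n^{2/5})$ steps. With part 1, this proves the lemma, for every channel, when all groups are large.

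\medskip\noindent\emph{3. The general case.}
Let $k$ be the number of digits in groups that are not large, so that $1\leq k\leq\ell n^{2/3}$. Place these digits first, and let $C'$ denote the codes of the other $n-k$ factors. Choose $\eta>0$ with $(1-\eta)I(W)>R$, and let $W'$ be $W$ followed by an erasure of probability $\eta$. Apply the case already proved to $C'$ and $W'$. Together with \eqref{eqn:HM}, it shows that the equivocation of $C'(r')$ over $W'$ is at most $N2^{-(n-k)^2/2}$ for all $r'\geq r_n-2n^{0.49}$.

Choose orderings for the first $k$ digits as in part 2. Then
\[
C(r)=\bigoplus_uv_u\otimes C'(r-b(u)),
\]
where $u$ runs over the prefixes of length $k$. Let $X^u$ be the part of $X$ with prefix $u$. Given the parts with later prefixes, $X^u$ is uniform on a known coset of $C'(r-b(u))$.

Let $Y'$ be the output of $W'$, and let $K$ be the complement of $B(r)$, which is still defined using $W$. Expand $H(X\mid Y',X_K)$ by the chain rule, from the last prefix to the first. If $b(u)\leq n^{0.45}$, the term for $u$ is at most $N2^{-(n-k)^2/2}$. In any case it is at most the number of positions of $B(r)$ with prefix $u$. By Hoeffding's inequality,
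\[
\Pr[b(u)>n^{0.45}]\leq\exp(-cn^{0.9}/k)\leq\exp(-cn^{7/30}).
\]
Averaging over the orderings, we get
\[
H(X\mid Y',X_K)\leq\exp(-cn^{7/30})\,|B(r)|+o(1).
\]
On the other hand, apply \eqref{eqn:info} to the set $E$ of erased positions and average over $E$. This gives
\[
H(X\mid Y',X_K)\geq\eta\big(I(W)-\tfrac2n\big)\,|B(r+\tau)|.
\]
Unless $B(r+\tau)$ is empty, the term $o(1)$ can be absorbed, and $L(r+\tau)\geq L(r)+cn^{7/30}$. So $L\geq n^{2/3}$ after $O(n^{13/30})$ steps, and part 1 completes the proof.
\end{proof}

\end{document}
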